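\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Margins of the Pickands process]{On the margins of the Pickands stochastic process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each margin of the Pickands process
\[
P_n(s)=\frac{1}{\log(1/s)}\log\frac{X_{n-k+1,n}-X_{n-[k/s]+1,n}}{X_{n-[k/s]+1,n}-X_{n-[k/s^2]+1,n}},\qquad 0<s<1,
\]
estimates the extreme value index $\gamma$. We ask what the convergence of $\sqrt k(P_n(s)-\gamma)$ at some values of $s$ implies at the others. The distribution is arbitrary, and $k$ is nondecreasing, unbounded and regularly varying with index $\theta\in[0,1)$. If a single margin has a limit law, then the distribution lies in the domain of attraction, and the law is normal with the same variance as for generalized Pareto data.

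Put $\rho=-\theta/(2-2\theta)$. When $\rho<0$ and $\gamma\notin(0,-\rho]$, a centred normal limit at one point forces the functional limit theorem. When $0<\gamma<-\rho$, centred normal limits on a $\sigma$-compact set $S$ force it if and only if $S$ generates a dense subgroup of $(0,\infty)$. When $\rho(\gamma+\rho)=0$, they force it if and only if $S$ generates the whole group. In this last case we construct a smooth distribution for which the central limit theorem holds at every rational $s$, while tightness fails at every irrational $s$. For $\gamma=\rho=0$, and only then, the theorem can hold at $1/2$ and $1/3$ and fail at $1/6$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from an arbitrary distribution function $F$. Throughout the paper, the positive integers $k=k(n)$ satisfy, for some $\theta\in[0,1)$,
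\begin{equation}
k \text{ is nondecreasing},\qquad k\to\infty,\qquad k([cn])/k(n)\to c^{\theta}\quad(c>0). \tag{K}
\end{equation}
Examples are $k=[n^\theta]$ with $\theta>0$, and $k=1+[\log^2n]$ with $\theta=0$. The Pickands process is
\[
P_n(s)=\frac{1}{\log(1/s)}\log\frac{X_{n-k+1,n}-X_{n-[k/s]+1,n}}{X_{n-[k/s]+1,n}-X_{n-[k/s^2]+1,n}},\qquad \sqrt{k/n}\le s<1,
\]
with the value $+\infty$ if one of the two spacings vanishes.

\bigskip
\noindent Pickands \cite{pickands} introduced $P_n(1/2)$ to estimate $\gamma$ when $F$ belongs to the domain of attraction $D(G_\gamma)$ of $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$. Dekkers and de Haan \cite{dh} proved its asymptotic normality. Other choices of ranks, and mixtures, were studied by Fraga Alves \cite{alves}, Drees \cite{drees}, Yun \cite{yun} and Segers \cite{segers}. Fall and Lo \cite{fl} took $s$ as the time parameter of a process, and obtained a Gaussian limit in $\ell^\infty([a,b])$ under regularity conditions on $F^{-1}$. All these theorems go from an assumption on the tail to a limit law.

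\bigskip
\noindent The closest results we know in the opposite direction concern the Hill estimator. Mason \cite{mason} characterized regular variation by its consistency; see Lo \cite{lo} for the whole extremal domain. Geluk, de Haan, Resnick and St\u{a}ric\u{a} \cite{ghrs} deduced second order regular variation from its asymptotic normality with nonzero mean, under a von Mises condition. Segers \cite{segersbias} proved Tauberian theorems for its bias. The Hill estimator averages over ranks. A margin $P_n(s)$ uses only three ranks in geometric progression, so its bias is blind to certain oscillations of the tail that are periodic on the logarithmic scale.

\bigskip
\noindent This raises two questions about the theorem of Fall and Lo. Can a distribution outside their assumptions give another limit law, for instance a more concentrated one? And how much more does convergence of the process say than convergence of some margins? Under (K), we show that only the mean of the limit law can change. We then find all the $\sigma$-compact sets of margins that force the functional limit theorem. For a countable set we find exactly which other margins it forces. The answers are arithmetic, and they depend on $\gamma$ and $\theta$.

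\section{Results}

\noindent Fix $\gamma\in\mathbb R$. The letters $s\in(0,1)$ and $t>0$ are linked by $t=\log(1/s)$, and $[a,b]$ denotes a subinterval of $(0,1)$. With $F^{-1}$ the left-continuous inverse of $F$, put
\[
f(y)=F^{-1}(1-e^{-y}),\qquad \psi(y)=\int_0^ye^{\gamma u}\,du .
\]
The generalized Pareto law corresponds to $f=\psi$. As in \cite{fl}, let
\[
p_n(s)=\frac1t\log\frac{F^{-1}(1-k/n)-F^{-1}(1-[k/s]/n)}{F^{-1}(1-[k/s]/n)-F^{-1}(1-[k/s^2]/n)},
\]
\[
\kappa_n(s)=\sqrt k\,(P_n(s)-p_n(s)),\qquad \kappa_n^*(s)=\sqrt k\,(P_n(s)-\gamma).
\]
For a standard Wiener process $W$, the limit process and its variance are
\begin{equation}\label{G}
\mathbb G(s)=\frac{s^{-\gamma}W(1)-(1+s^{-\gamma})W(s)+W(s^2)}{t\,\psi(t)},\qquad
\sigma^2(s)=\frac{(1-s)(s^{-2\gamma}+s)}{t^2\psi(t)^2}.
\end{equation}
The value $\sigma^2(1/2)$ is that of \cite{dh}. The covariance printed in \cite{fl} is not symmetric in its arguments, so we derive \eqref{G} afresh in Lemma \ref{direct}. Weak convergence is written $\Rightarrow$.

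\begin{theorem}\label{one}
Assume (K), and let $F$ be any distribution function. Suppose that, for one $s\in(0,1)$, $\kappa_n^*(s)$ converges in law to a real random variable $Y$. Then $F\in D(G_\gamma)$, $Y$ is normal with variance $\sigma^2(s)$, and $\kappa_n\Rightarrow\mathbb G$ in every $\ell^\infty([a,b])$.
\end{theorem}

\noindent In particular, under (K) no distribution yields a limit law of smaller variance, or an error $o_p(k^{-1/2})$. The centring at $\gamma$ is a different matter. Define
\[
\mathcal S(F)=\{s\in(0,1):\kappa_n^*(s)\Rightarrow\mathbb G(s)\},\qquad
\widehat S=\bigcap_{F:\ \mathcal S(F)\supset S}\mathcal S(F).
\]
Thus $\widehat S$ is the set of margins at which the central limit theorem follows from its validity on $S$. Let $\langle S\rangle$ be the multiplicative subgroup of $(0,\infty)$ generated by $S$, and put
\[
\rho=-\frac{\theta}{2(1-\theta)}\le0 .
\]

\begin{theorem}\label{hull}
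Assume (K), and let $S\subset(0,1)$ be nonempty and $\sigma$-compact.
\begin{enumerate}
\item[(I)] If $\rho<0$, and either $\gamma\le0$ or $\gamma>-\rho$, then $\widehat S=(0,1)$.
\item[(II)] If $0<\gamma<-\rho$, then $\widehat S=\overline{\langle S\rangle}\cap(0,1)$.
\item[(III)] If $\gamma\ne0$ and $\rho\in\{0,-\gamma\}$, then $\widehat S=\langle S\rangle\cap(0,1)$.
\item[(IV)] If $\gamma=\rho=0$, then $\widehat S\subset\langle S\rangle$, and $\widehat S=(0,1)$ if and only if $\langle S\rangle=(0,\infty)$.
\end{enumerate}
In each case, $\mathcal S(F)=(0,1)$ implies $\kappa_n^*\Rightarrow\mathbb G$ in every $\ell^\infty([a,b])$.
\end{theorem}

\noindent The four cases cover all $(\gamma,\rho)$. In case (IV), Theorem \ref{gumbel} below computes $\widehat S$ for every countable $S$. In the last two cases, even very smooth distributions can single out a prescribed countable group.

\begin{theorem}\label{example}
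Assume (K) and $\rho(\gamma+\rho)=0$. Let $H$ be a countable subgroup of $(0,\infty)$. There is an $F\in D(G_\gamma)$ with $f$ infinitely differentiable and
\begin{equation}\label{smooth}
f^{(r)}(y)=\psi^{(r)}(y)+o(e^{\gamma y})\qquad(y\to\infty,\ r=1,2,\dots),
\end{equation}
such that $\kappa_n^*(s)\Rightarrow\mathbb G(s)$ for every $s\in H\cap(0,1)$, while $(\kappa_n^*(s))$ is not tight for any other $s$.
\end{theorem}

\noindent One may take, for instance, $\gamma=1/2$, $k=[\sqrt n]$ and $H$ the positive rationals.

\section{Proof of the results}

\noindent We first turn the convergence of a margin into a difference equation for $f$, and then study that equation. Limits are taken as $n\to\infty$ or $y\to\infty$. Write $\tau_tg(y)=g(y+t)$ and
\[
\Delta_t=\tau_t-1,\qquad L_t=(\tau_t-1)(\tau_t-e^{\gamma t}),\qquad \nu=\gamma+\rho .
\]
Note that $L_t$ annihilates the constants and $\psi$.

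\bigskip
\noindent Put $x_n=\log(n/k)$, $n(y)=\min\{n:x_n\ge y\}$ and $\varepsilon(y)=k(n(y))^{-1/2}$. Since $n/k$ is regularly varying with index $1-\theta>0$, the relation $x_{n'}-x_n\to u$ implies $n'/n\to e^{u/(1-\theta)}$. Hence, locally uniformly in $u$,
\begin{equation}\label{eps}
\varepsilon(y+u)/\varepsilon(y)\to e^{\rho u},\qquad \sqrt k\,\varepsilon(x_n)\to1 .
\end{equation}
Since $k$ is nondecreasing, $x_n-x_{n-1}\le1/(n-1)$. Therefore
\begin{equation}\label{mesh}
x_{n(y)-1}<y\le x_{n(y)}=x_{n(y)-1}+o(\varepsilon(y)).
\end{equation}

\bigskip
\noindent By R\'enyi's representation we may take $X_{n-j+1,n}=f(\sum_{i=j}^nE_i/i)$, with independent standard exponential $E_i$. Define $W_n$ by
\[
\sum_{i=[k/v]}^nE_i/i=x_n+\log v+k^{-1/2}W_n(v).
\]
The invariance principle for independent summands gives $W_n\Rightarrow W$ in $\ell^\infty([c,1])$ for each $c\in(0,1)$. The variables $W_n(s^2)$, $W_n(s)-W_n(s^2)$ and $W_n(1)-W_n(s)$ are independent and have log-concave densities. For such densities, weak convergence to an absolutely continuous law implies convergence in $L^1$ \cite[Proposition 2]{cs}. So
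\begin{equation}\label{tv}
(W_n(s^2),W_n(s),W_n(1))\to(W(s^2),W(s),W(1))\quad\text{in total variation}.
\end{equation}

\bigskip
\noindent We say that $F$ satisfies the local condition (LC) if, for some positive function $A$ and locally uniformly in $u$,
\begin{equation}
\frac{A(y+u)}{A(y)}\to e^{\gamma u},\quad
\frac{f(y+u)-f(y)}{A(y)}\to\psi(u),\quad
\frac{f(y+u\varepsilon(y))-f(y)}{A(y)\varepsilon(y)}\to u. \tag{LC}
\end{equation}
The second relation means that $F\in D(G_\gamma)$ \cite[Theorem 1.1.6]{hf}. The third is of the kind classically used for intermediate order statistics \cite{bh}. Put $\eta=A\varepsilon$, so that $\eta(y+u)/\eta(y)\to e^{\nu u}$ locally uniformly. Since $A\sim\Delta_1f/\psi(1)$, we may take $\eta$ left-continuous. The first lemma is the usual linearization.

\begin{lemma}\label{direct}
Assume (LC). Then $\kappa_n\Rightarrow\mathbb G$ in $\ell^\infty([a,b])$, and $b_n=\sqrt k(p_n-\gamma)$ satisfies, uniformly in $s\in[a,b]$,
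\begin{equation}\label{bias}
b_n(s)=\frac{e^{-(\gamma+2\rho)t}+o(1)}{t\,\psi(t)}\,\frac{L_tf(x_n-2t)}{\eta(x_n-2t)}+o(1).
\end{equation}
For fixed $s$, the sequence $\kappa_n^*(s)$ is tight if and only if $L_tf=O(\eta)$. It converges in law if and only if $L_tf/\eta$ has a finite limit, and $s\in\mathcal S(F)$ if and only if this limit is zero.
\end{lemma}

\begin{proof}
By (LC) and \eqref{eps}, uniformly in $v\in[a^2,1]$,
\begin{align*}
X_{n-[k/v]+1,n}&=f(x_n+\log v)+k^{-1/2}A(x_n)\{v^\gamma W_n(v)+o_p(1)\},\\
F^{-1}(1-[k/v]/n)&=f(x_n+\log v)+o(k^{-1/2}A(x_n)).
\end{align*}
The increments of $f$ over $[x_n-t,x_n]$ and $[x_n-2t,x_n-t]$ are uniformly equivalent to $A(x_n)s^\gamma\psi(t)$ and $A(x_n)s^{2\gamma}\psi(t)$. Expanding the logarithms, we get
\[
t\psi(t)\kappa_n(s)=s^{-\gamma}W_n(1)-(1+s^{-\gamma})W_n(s)+W_n(s^2)+o_p(1),
\]
which proves the first claim. Also $p_n\to\gamma$ uniformly, and
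\[
e^{tp_n(s)}-e^{\gamma t}=\frac{L_tf(x_n-2t)}{\Delta_tf(x_n-2t)}+o(k^{-1/2}).
\]
With \eqref{eps}, this gives \eqref{bias}. By \eqref{mesh}, every large $y$ is within $o(\varepsilon(y))$ of some $x_n-2t$. By (LC), a move of this size changes $L_tf$ by $o(\eta)$. The remaining claims follow from $\kappa_n^*=\kappa_n+b_n$.
\end{proof}

\noindent The next lemma lets us recover (LC) without knowing the limit law. Its first step is the completeness argument of Basu's theorem.

\begin{lemma}\label{anc}
Let $Z,B,V$ be independent, with $Z$ and $B$ centred, normal and nondegenerate. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and $\Psi:\mathbb R^2\to\mathbb R$ be Borel. If the law of
\[
\phi(u+Z)+\Psi(u+Z+B,V)
\]
does not depend on $u\in\mathbb R$, then $\phi$ is affine.
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of this law, and fix $\xi\ne0$ with $\chi(\xi)\neq0$. The function $h(z)=\mathbb E\exp(i\xi\Psi(z+B,V))$ is the convolution of a normal density with a function bounded by one. So it extends to an entire function with
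\begin{equation}\label{growth}
|h(z)|\le\exp\{(\operatorname{Im}z)^2/(2\operatorname{Var}B)\}.
\end{equation}
The bounded function $e^{i\xi\phi}h-\chi(\xi)$ has mean zero under the law of $u+Z$, for every $u$. The normal location family is complete, so this function vanishes almost everywhere.

It follows that $|h|=|\chi(\xi)|$ on $\mathbb R$, and hence that $h(z)\overline{h(\bar z)}=|\chi(\xi)|^2$ on $\mathbb C$. Thus $h$ has no zeros. By Hadamard's factorization theorem, $h=\chi(\xi)e^{-iq}$ for a real polynomial $q$ of degree at most two. By \eqref{growth}, $h$ is bounded on the line $\operatorname{Im}z=1$, so $q$ is affine.

We conclude that $\xi\phi-q\in2\pi\mathbb Z$ at each continuity point of $\phi$. Therefore
\[
\xi\{\phi(z)+\phi(z')-2\phi((z+z')/2)\}\in2\pi\mathbb Z
\]
whenever the three arguments are continuity points. Since $\xi$ can be arbitrarily small, the expression in braces is zero. The right-continuous version of $\phi$ is then a monotone solution of Jensen's equation. So it is affine, and so is $\phi$.
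\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
By Lemma \ref{direct}, it is enough to establish (LC). Put $\lambda=e^{\gamma t}$, $d=\Delta_tf$ and $\delta=\delta(y)=\varepsilon(y+2t)$. For $w=(w_0,w_1,w_2)$ let
\[
R_y(w)=\frac{f(y+2t+\delta w_2)-f(y+t+\delta w_1)}{f(y+t+\delta w_1)-f(y+\delta w_0)},
\]
and let $(Z_0,Z_1,Z_2)=(W(s^2),W(s),W(1))$. Fix $u\in\mathbb R$ and apply the hypothesis with $n=n(y+2t+u\delta)$. By \eqref{eps}, \eqref{mesh} and \eqref{tv}, $e^{tP_n(s)}$ is the value of $R_y$ at a random vector that converges in total variation to $(Z_r+u)_r$. Hence
\begin{equation}\label{shift}
\delta^{-1}\{R_y(Z_0+u,Z_1+u,Z_2+u)-\lambda\}\Rightarrow\lambda tY\qquad\text{for every }u,
\end{equation}
and both terms of the ratio are positive with probability tending to one.

\medskip
\noindent\emph{Compactness.} Fix $M>0$. The box $[M,M+1]\times[-M-1,-M]\times[M,M+1]$ and its negative have positive probability under the law of $(Z_r)_r$. By \eqref{shift}, for large $y$ each contains a point where both terms of $R_y$ are positive and $R_y=\lambda+O(\delta)$. On $[-M,M]^3$, monotonicity of $f$ shows that both terms are positive and that $R_y$ lies between its values at these two points. So $R_y=\lambda+O(\delta)$ locally uniformly. In particular $d(y+t)/d(y)\to\lambda$, and $\beta(y)=(R_y(0)-\lambda)/\delta$ is bounded.

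For $r=0,1,2$ consider the nondecreasing functions
\[
\phi_{y,r}(v)=\frac{f(y+rt+\delta v)-f(y+rt)}{\delta\,d(y)}.
\]
Then
\[
R_y(w)=\frac{R_y(0)+\delta\{\phi_{y,2}(w_2)-\phi_{y,1}(w_1)\}}{1+\delta\{\phi_{y,1}(w_1)-\phi_{y,0}(w_0)\}}.
\]
Varying one coordinate at a time shows that the $\phi_{y,r}$ are locally bounded as $y\to\infty$. By Helly's theorem, each sequence $y\to\infty$ has a subsequence along which $\beta(y)\to\beta$ and $\phi_{y,r}\to\phi_r$ pointwise. By \eqref{shift}, for every $u$,
\begin{equation}\label{law}
\beta+\phi_2(Z_2+u)-(1+\lambda)\phi_1(Z_1+u)+\lambda\phi_0(Z_0+u)\overset{d}{=}\lambda tY .
\end{equation}

\medskip
\noindent\emph{The local slope.} Apply Lemma \ref{anc} with $Z=Z_0$, $B=Z_1-Z_0$ and $V=Z_2-Z_1$. It shows that $\phi_0$ is linear. This holds for every subsequential limit, so
\[
\phi_{y,0}(v)=\alpha(y)v+o(1)
\]
locally uniformly, where $\alpha(y)=\phi_{y,0}(1)$ is nonnegative and bounded. Using this at $y+rt$, together with \eqref{eps}, gives $\phi_{y,r}(v)=\lambda^r\alpha(y+rt)v+o(1)$.

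Pass to a further subsequence along which $\alpha(y+rt)\to\alpha_r$ for all $r\in\mathbb Z$. The coefficient of $u$ in \eqref{law} must vanish. The same is true with $y+rt$ in place of $y$, so
\[
\lambda(\alpha_{r+2}-\alpha_{r+1})=\alpha_{r+1}-\alpha_r\qquad(r\in\mathbb Z).
\]
A bounded two-sided solution of this recurrence is constant. Thus \eqref{law} becomes
\[
\lambda tY\overset d=\beta+\lambda\alpha_0\{\lambda Z_2-(1+\lambda)Z_1+Z_0\}.
\]
The variance of $Y$ determines $\alpha_0$, so $\alpha(y)$ has a limit $\alpha\ge0$ as $y\to\infty$.

\medskip
\noindent\emph{Integration of the slope.} We now have, uniformly for $|h|\le M\varepsilon(y)$,
\[
f(y+h)-f(y)=d(y)\{\alpha h+o(\varepsilon(y))\},\qquad
\frac{d(y+h)}{d(y)}=1+\alpha(\lambda-1)h+o(\varepsilon(y)).
\]
The second relation follows from the first, used at $y$ and at $y+t$. Go from $y$ to $y+u$ in $O(1/\varepsilon(y))$ such steps. The second relation gives $d(y+u)/d(y)\to e^{\alpha(\lambda-1)u}$ locally uniformly, and $u=t$ shows that $\alpha(\lambda-1)=\gamma$. The first then gives $(f(y+u)-f(y))/d(y)\to\alpha\psi(u)$ locally uniformly, and $u=t$ shows that $\alpha=1/\psi(t)>0$. So (LC) holds with $A=\alpha d$.
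\end{proof}

\noindent We turn to the difference equation. In the rest of the paper, (LC) holds whenever one margin converges.

\begin{lemma}\label{sum}
Let $w>0$ satisfy $w(y+u)/w(y)\to e^{\zeta u}$ locally uniformly, with $\zeta\ne0$. Let $g$ be locally bounded for large $y$, and suppose that $\Delta_tg=(c+o(1))w$ for one $t>0$. Then
\[
g=\omega+\Big(\frac{c}{e^{\zeta t}-1}+o(1)\Big)w .
\]
Here $\omega=0$ if $\zeta>0$. If $\zeta<0$, then $\omega$ is the $t$-periodic function $\lim_{r\to\infty}g(\cdot+rt)$, and this limit is locally uniform.
\end{lemma}

\begin{proof}
If $\zeta<0$, write $g(y)=\omega(y)-\sum_{r\ge0}\Delta_tg(y+rt)$. If $\zeta>0$, sum $\Delta_tg(y-rt)$ over $r\ge1$ until the argument enters a fixed interval $[y_0,y_0+t)$, with $y_0$ large, and note that $w\to\infty$. In both cases the terms divided by $w(y)$ are dominated by a summable geometric sequence, and we pass to the limit term by term.
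\end{proof}

\begin{lemma}\label{power}
Let $\rho<0$, assume (LC), and suppose that $L_tf/\eta\to c_0\in\mathbb R$ for one $t>0$. Then $A(y)\sim Ce^{\gamma y}$ for some $C>0$, and
\begin{equation}\label{first}
\Delta_t(f-C\psi)=(c_1+o(1))\eta .
\end{equation}
If moreover $\nu\ne0$, then
\begin{equation}\label{expansion}
f=C\psi+\omega+(c+o(1))\eta,
\end{equation}
where $\omega$ is bounded, $t$-periodic and continuous outside a countable set. In case (I), $\omega$ is constant. The constants $c_1$ and $c$ vanish when $c_0=0$.
\end{lemma}

\begin{proof}
Let $d=\Delta_tf\sim\psi(t)A$ and $g(y)=\log(e^{-\gamma y}d(y))$. Then
\[
\Delta_tg=\log\Big(1+\frac{L_tf}{e^{\gamma t}d}\Big)=\Big(\frac{c_0}{e^{\gamma t}\psi(t)}+o(1)\Big)\varepsilon .
\]
Apply Lemma \ref{sum} with $w=\varepsilon$. The periodic part is constant, because $g(y+u)-g(y)\to0$ for every $u$. Hence
\[
d(y)=C\psi(t)e^{\gamma y}\{1+(c_2+o(1))\varepsilon(y)\},
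\]
with $C>0$ and $c_2$ proportional to $c_0$. Since $\Delta_t\psi(y)=\psi(t)e^{\gamma y}$, this is \eqref{first}.

For $\nu\ne0$, Lemma \ref{sum} with $w=\eta$ gives \eqref{expansion}. The function $\omega$ is zero if $\nu>0$. Otherwise it is a locally uniform limit of shifts of $f-C\psi$, each of which has countably many discontinuities. If $\gamma\le0$, then (LC) gives $\Delta_u(f-C\psi)=o(e^{\gamma y})\to0$ for every $u$, so $\omega$ is constant.
\end{proof}

\noindent In cases (III) and (IV) one or both factors of $L_t$ cannot be inverted in this way. The group property and the use of Steinhaus's theorem in the next proof are familiar from regular variation \cite[Chapters 1 and 3]{bgt}. We also use Whitney's theorem \cite{whitney}: a bounded function $g$ on a compact interval $J$ differs from some polynomial of degree less than $N$ by at most $C_N\sup\{|\Delta_h^Ng(u)|:u,u+Nh\in J\}$.

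\begin{lemma}\label{resonant}
In case (III), $\mathcal S(F)=\langle\mathcal S(F)\rangle\cap(0,1)$. In cases (III) and (IV), if $\langle\mathcal S(F)\rangle=(0,\infty)$, then $\kappa_n^*\Rightarrow\mathbb G$ in every $\ell^\infty([a,b])$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal S(F)$ contains a point $e^{-t_0}$. Let $l=1$ in case (III) and $l=2$ in case (IV). We claim that there are left-continuous functions $g$ and $w>0$, with $g$ locally bounded and $w(y+u)/w(y)\to1$ locally uniformly, such that for every $t>0$
\begin{equation}\label{reduce}
L_tf=o(\eta)\iff\Delta_t^lg=o(w).
\end{equation}
Moreover, local uniformity in $t$ passes from the right side to the left.

If $\gamma=\rho=0$, take $g=f$ and $w=\eta$. If $\rho=-\gamma<0$, take $g=f-C\psi$ and $w=\eta$, and use \eqref{first}; the constant $C$ does not depend on $t$. Finally let $\rho=0$ and $\gamma\ne0$. If $\gamma<0$, then $f$ is bounded above, and we translate $F$ so that $f(\infty)=0$. For either sign of $\gamma$, Lemma \ref{sum} applied to $(\tau_t-e^{\gamma t})f$ has $\omega=0$. It shows that $L_tf=o(\eta)$ is equivalent to $(\tau_t-e^{\gamma t})f=o(\eta)$. So we can take $g=e^{-\gamma y}f$ and $w=e^{-\gamma y}\eta$. This proves the claim.

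For $l=1$, the real $t$ that satisfy the right side of \eqref{reduce} form a group. By Lemma \ref{direct}, this is the first assertion.

Now suppose that $\mathcal S(F)$ generates $(0,\infty)$. Since $\Delta_{t-t'}=\tau_{-t'}(\Delta_t-\Delta_{t'})$, the binomial theorem gives
\begin{equation}\label{binom}
\Delta_t^Ng=o(w)\ \text{ and }\ \Delta_{t'}^Ng=o(w)\quad\Longrightarrow\quad\Delta_{t-t'}^{2N}g=o(w).
\end{equation}
So for every real $t$ there is an $N$ with $\Delta_t^Ng=o(w)$. The functions
\[
t\mapsto\sup_{y>j}|\Delta_t^Ng(y)|/w(y),\qquad 0\le t\le1,
\]
are Borel, because left continuity allows us to take $y$ rational. By Egorov's theorem, for some $N$ they tend to zero as $j\to\infty$, uniformly on a set $E$ of positive measure. The implication \eqref{binom} preserves this uniformity, and $E-E$ is a neighbourhood of zero by Steinhaus's theorem. As $\Delta_{rt}=(1+\tau_t+\dots+\tau_{(r-1)t})\Delta_t$, we obtain $\Delta_t^{2N}g=o(w)$ locally uniformly in $t$.

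Fix $R>2t_0$. Whitney's theorem gives polynomials $Q_y$ of degree less than $2N$ with
\[
\sup_{0\le u\le R}|g(y+u)-Q_y(u)|=o(w(y)).
\]
By \eqref{reduce}, $\Delta_{t_0}^lQ_y=o(w(y))$ uniformly on $[0,R-2t_0]$. These polynomials lie in a space of finite dimension, on which the kernel of $\Delta_{t_0}^l$ consists of the polynomials of degree less than $l$. So we may choose $Q_y$ of degree less than $l$. Then $\Delta_t^lg=o(w)$ uniformly for $0<t\le R/2$. Since $R$ is arbitrary, \eqref{bias} shows that $b_n\to0$ uniformly on $[a,b]$.
\end{proof}

\noindent The examples are obtained by adding widely separated bumps to $\psi$. Put
\[
M_t=(\tau_t-e^{-\nu t})(\tau_t-e^{-\rho t}).
\]

\begin{lemma}\label{transfer}
Let $\varphi_1,\varphi_2,\dots$ be continuous real functions with compact support. There is an $F$ satisfying \eqref{smooth}, and (LC) with $A(y)=e^{\gamma y}$, such that for every $t>0$
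\[
\limsup_{y\to\infty}\frac{|L_tf(y)|}{\eta(y)}=e^{2\nu t}\limsup_{j\to\infty}\|M_t\varphi_j\|_\infty .
\]
\end{lemma}

\begin{proof}
After changing $\varphi_j$ by at most $1/j$, we may assume that it is infinitely differentiable, with support in some $[-r_j,r_j]$. Let $\eta(y)=e^{\gamma y}\varepsilon(y)$ and
\[
h_j(y)=\eta(y_j)e^{\nu(y-y_j)}\varphi_j(y-y_j)=\varepsilon(y_j)e^{\gamma y}e^{\rho(y-y_j)}\varphi_j(y-y_j).
\]
By \eqref{eps} and $\varepsilon\to0$, we can choose $y_1<y_2<\cdots$ so large that the following hold. The intervals $J_j=[y_j-r_j-j,\,y_j+r_j+j]$ are disjoint subsets of $(0,\infty)$, and on $J_j$
\[
\Big|\frac{\eta(y_j)e^{\nu(y-y_j)}}{\eta(y)}-1\Big|\le\frac1j,\qquad
|h_j^{(r)}(y)|\le\frac{e^{\gamma y}}{2j}\quad(1\le r\le j).
\]
Then $f=\psi+\sum_jh_j$ is strictly increasing, and we let $F$ be the law of $f(E_1)$. Relation \eqref{smooth} holds, and $f'\sim e^{\gamma y}$ gives (LC). For $j\ge2t$, the function $L_th_j$ is supported in $J_j$, and
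\begin{equation}\label{bump}
L_th_j(y)=e^{2\nu t}\,\eta(y_j)e^{\nu(y-y_j)}\,M_t\varphi_j(y-y_j).
\end{equation}
The lemma follows.
\end{proof}

\noindent Now let $\rho\nu=0$, so that $M_t=(\tau_t-c_t)\Delta_t$ with $c_t>0$. Let $\Lambda$ be a $\sigma$-compact subgroup of $\mathbb R$. Write it as an increasing union of compact symmetric sets $K_j$ containing $0$. Denote by $K_j^{(i)}$ the set of sums of $i$ elements of $K_j$, with $K_j^{(0)}=\{0\}$. For numbers $N_j>0$, define
\begin{equation}\label{word}
\varphi_j(u)=\sqrt j\,\max_{0\le i\le j}\Big(1-\frac ij-N_j\operatorname{dist}(u,K_j^{(i)})\Big)_+ .
\end{equation}
This function is even and continuous, has compact support, and equals $\sqrt j$ at zero. For $t\in K_j$ we have $\operatorname{dist}(u\pm t,K_j^{(i+1)})\le\operatorname{dist}(u,K_j^{(i)})$, so $\|\Delta_t\varphi_j\|_\infty\le j^{-1/2}$. Hence
\begin{equation}\label{good}
\|M_t\varphi_j\|_\infty\to0\qquad(t\in\Lambda).
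\end{equation}
On the other hand, $\varphi_j(\pm t)=0$ when $\operatorname{dist}(t,K_j^{(j)})\ge1/N_j$. Therefore
\begin{equation}\label{bad}
\operatorname{dist}(t,K_j^{(j)})\ge1/N_j\quad\Longrightarrow\quad|M_t\varphi_j(-t)|=(1+c_t)\sqrt j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{hull}]
\emph{Case (I).} If $\mathcal S(F)\ne\emptyset$, Lemma \ref{power} gives $f=C\psi+C'+o(\eta)$. So $L_tf=o(\eta)$ locally uniformly in $t$, and $\kappa_n^*\Rightarrow\mathbb G$ in every $\ell^\infty([a,b])$ by Lemma \ref{direct}.

\medskip
\noindent\emph{Case (II).} If $\mathcal S(F)\ne\emptyset$, then $f=C\psi+\omega+o(\eta)$ with $\eta\to0$. Since $\omega$ is periodic, $L_tf=o(\eta)$ holds if and only if $L_t\omega\equiv0$. Since $\omega$ is bounded and $e^{\gamma t}>1$, this means that $t$ is a period of $\omega$.

The group of periods is discrete or dense. If it is dense, then $\omega$ is constant, because it has a point of continuity, and we conclude as in case (I). So the group is always closed, and $\widehat S\supset\overline{\langle S\rangle}\cap(0,1)$.

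If $\langle S\rangle$ is not dense, it equals $\exp(t_0\mathbb Z)$ for some $t_0>0$. Take
\[
f(y)=\psi(y)+\frac{t_0}{4\pi}\sin(2\pi y/t_0).
\]
This function is increasing on $(0,\infty)$, and $f'\sim e^{\gamma y}$, so (LC) holds. By the preceding criterion, $\mathcal S(F)=\langle S\rangle\cap(0,1)$.

\medskip
\noindent\emph{Cases (III) and (IV).} In view of Lemma \ref{resonant}, it remains to show that $\widehat S\subset\langle S\rangle$. The group $\Lambda=\log\langle S\rangle$ is $\sigma$-compact. Given a positive $t\notin\Lambda$, take $N_j=1/\operatorname{dist}(t,K_j^{(j)})$ in \eqref{word}, and let $F$ be given by Lemma \ref{transfer}. By Lemma \ref{direct}, \eqref{good} gives $S\subset\mathcal S(F)$, and \eqref{bad} gives $e^{-t}\notin\mathcal S(F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
We exclude all points outside $\Lambda=\log H$ at once. The argument is in the spirit of the theorem of B\'{\i}r\'o, Deshouillers and S\'os \cite{bds} on countable subgroups of the circle. Take the sets $K_j$ finite. Choose $N_j\uparrow\infty$ so that distinct points of $K_{j+1}^{(j+1)}$ are at least $2/N_j$ apart.

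Suppose that for all large $j$ there is a $u_j\in K_j^{(j)}$ with $|t-u_j|<1/N_j$. Then $u_j$ and $u_{j+1}$ lie in $K_{j+1}^{(j+1)}$ and are less than $2/N_j$ apart, so they are equal. Thus $u_j$ is eventually constant, and $t\in\Lambda$.

For each $t\notin\Lambda$, therefore, \eqref{bad} applies for infinitely many $j$. Together with \eqref{good}, Lemmas \ref{transfer} and \ref{direct} complete the proof.
\end{proof}

\section{Applications}

\noindent In case (I) we obtain a converse of the central limit theorem for the classical Pickands estimator, with no smoothness assumption on $F$.

\begin{theorem}\label{second}
Assume (K), $\rho<0$ and $\gamma\notin(0,-\rho]$. For any $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] For one $s\in(0,1)$, $\sqrt k(P_n(s)-\gamma)$ converges in law to a real random variable.
\item[(ii)] There are $C>0$ and $C',c\in\mathbb R$ such that
\[
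F^{-1}(1-k/n)=C'+C\Big\{\psi(\log(n/k))+\frac{c+o(1)}{\sqrt k}\,(n/k)^\gamma\Big\}.
\]
\item[(iii)] For some $c\in\mathbb R$, $\kappa_n^*\Rightarrow\mathbb G+c\mu$ in every $\ell^\infty([a,b])$, where
\[
\mu(s)=\frac{s^{2\rho}(s^{-\rho}-1)(s^{-\gamma-\rho}-1)}{t\,\psi(t)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), Lemmas \ref{direct} and \ref{power} give
\begin{equation}\label{hall}
f(y)=C'+C\{\psi(y)+(c+o(1))e^{\gamma y}\varepsilon(y)\},
\end{equation}
and $y=x_n$ gives (ii). Conversely, (ii) implies \eqref{hall}, by \eqref{mesh} and the monotonicity of $f$. Relation \eqref{hall} gives (LC) with $A(y)=Ce^{\gamma y}$. It also gives
\[
L_tf/\eta\to c(e^{\nu t}-1)(e^{\nu t}-e^{\gamma t})
\]
locally uniformly in $t$. So (iii) follows from \eqref{bias}. Clearly (iii) implies (i).
\end{proof}

\noindent For $c\ne0$, \eqref{hall} implies the second order condition of de Haan and Stadtm\"uller \cite{hs}, with parameter $\rho$. In case (I), that condition is thus necessary for a limit law with nonzero mean. By Theorem \ref{hull}, (i) does not imply weak convergence of the process in any other case.

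\bigskip
\noindent Fall and Lo also consider the statistics $\mathbb I_n(m)=\int_a^bP_n(s)\,dm(s)$. We take $m$ to be a probability measure on $[a,b]$. In case (I), Theorem \ref{second} shows that a limit law for $\sqrt k(P_n(1/2)-\gamma)$ makes all of them asymptotically normal. In cases (III) and (IV), all rational margins together are not enough.

\begin{theorem}
Assume (K) and $\rho(\gamma+\rho)=0$. There is an $F$ satisfying \eqref{smooth} such that $\sqrt k(\mathbb I_n(m)-\gamma)\Rightarrow\int\mathbb G\,dm$ whenever $m$ is carried by finitely many rationals, while $\sqrt k(\mathbb I_n(m)-\gamma)$ is not tight for any absolutely continuous $m$.
\end{theorem}

\begin{proof}
Use the construction of Theorem \ref{example} with $H$ the positive rationals. Take $N_j$ so large that the Lebesgue measure of the support of \eqref{word} tends to zero. Since $\kappa_n\Rightarrow\mathbb G$, only $\int b_n\,dm$ matters, and the first claim is immediate.

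For $n=n(y_j)$, relations \eqref{mesh}, \eqref{bias} and \eqref{bump} give, uniformly on $[a,b]$,
\[
b_n(s)=\frac{e^{\gamma t}+o(1)}{t\,\psi(t)}\,M_t\varphi_j(-2t)+o(1).
\]
Here $M_t\varphi_j(-2t)$ is uniformly $O(\sqrt j)$. It equals $\sqrt j$ unless $t$ or $2t$ lies in the support of $\varphi_j$. If $m$ is absolutely continuous, the exceptional values of $s$ have $m$-measure tending to zero. Hence $\int b_n\,dm\to\infty$ along $n=n(y_j)$.
\end{proof}

\section{The Gumbel case}

\begin{theorem}\label{gumbel}
Assume (K) with $\theta=0$, and let $\gamma=0$. Let $S=\{e^{-t_1},e^{-t_2},\dots\}\subset(0,1)$ be nonempty and finite or countable. Then $e^{-t}\in\widehat S$ if and only if there are integers $n_i$ and rationals $q_i$, all but finitely many zero, such that
\begin{equation}\label{tensor}
t=\sum_in_it_i\qquad\text{and}\qquad t\otimes t=\sum_iq_i\,t_i\otimes t_i\quad\text{in }\mathbb R\otimes_{\mathbb Q}\mathbb R .
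\end{equation}
\end{theorem}

\noindent For rational margins, let $v$ and $v_i$ be the vectors of exponents in their prime factorizations. Then \eqref{tensor} reads $v=\sum n_iv_i$ and $vv^{\top}=\sum q_iv_iv_i^{\top}$. So $\{1/2,1/3\}$ forces only the powers of $1/2$ and of $1/3$, and does not force $1/6$. The set $\{1/2,1/3,1/6\}$ forces every $2^i3^j<1$. In cases (I)--(III), by contrast, $\{1/2,1/3\}$ always forces $1/6$.

The obstruction is that pure second derivatives do not control mixed ones in the supremum norm. This is an instance of a theorem of de Leeuw and Mirkil \cite{lm}, and we use the classical logarithmic cut-off that exhibits it.

\begin{proof}
Put $\square_t=\tau_t-2+\tau_{-t}$. Here $L_t=M_t=\tau_t\square_t$, and $\eta(y+u)/\eta(y)\to1$ locally uniformly.

\medskip
\noindent\emph{Sufficiency.} Suppose that \eqref{tensor} involves only $t_1,\dots,t_p$. Identify the group they generate with $\mathbb Z^r$, and let $v,v_i$ be the vectors corresponding to $t,t_i$. Then $vv^\top=\sum q_iv_iv_i^\top$. On the torus $[-\pi,\pi]^r$ put
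\[
T_v(\xi)=2-2\cos\langle v,\xi\rangle,\qquad
\Theta=\frac{T_v-\sum_iq_iT_{v_i}}{\sum_iT_{v_i}} .
\]
The $v_i$ generate $\mathbb Z^r$, so the denominator vanishes only at zero and is comparable to $|\xi|^2$. The numerator is smooth and $O(|\xi|^4)$. Hence the derivatives of $\Theta$ of order $N$ are $O(|\xi|^{2-N})$.

Cut $\Theta$ into smooth pieces supported where $|\xi|\asymp2^{-j}$, $j\ge0$. Integration by parts bounds the Fourier coefficient at $z$ of the $j$th piece by
\[
C\,2^{-j(r+2)}(1+2^{-j}|z|)^{-r-2}.
\]
The sum of these bounds over $z\in\mathbb Z^r$, with weights $1+|z|$, is $O(2^{-j})$. Therefore $\sum_z(1+|z|)|\widehat\Theta(z)|<\infty$. The identity $T_v=\sum_i(q_i+\Theta)T_{v_i}$ can thus be applied, as an identity between convolution operators, to functions of at most linear growth. For every $h:\mathbb R\to\mathbb R$ with $h(u)/(1+|u|)$ bounded, it gives
\begin{equation}\label{apriori}
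|\square_th(0)|\le C\max_{i\le p}\,\sup_{u\in\mathbb R}\frac{|\square_{t_i}h(u)|}{1+|u|},
\end{equation}
with $C$ independent of $h$.

Now let $S\subset\mathcal S(F)$, so that $\square_{t_i}f=o(\eta)$ for each $i$. For large $y$, let $h_y(u)=f(y+u)$ on $[0,2t_1)$. Extend $h_y$ to $\mathbb R$ so that it is affine along each progression $u+t_1\mathbb Z$. Then $h_y$ has at most linear growth. Since $\square_{t_1}f=o(\eta)$,
\[
h_y(u)=f(y+u)+o(\eta(y))\qquad\text{locally uniformly in }u .
\]
It follows that $\square_{t_i}h_y=o(\eta(y))$ uniformly on $[0,2t_1)$. But $\square_{t_i}h_y$ is also affine along the same progressions, so the right side of \eqref{apriori} is $o(\eta(y))$. Hence $\square_tf(y)=\square_th_y(0)+o(\eta(y))=o(\eta(y))$, and $e^{-t}\in\mathcal S(F)$.

\medskip
\noindent\emph{Necessity.} The first condition in \eqref{tensor} is necessary by Theorem \ref{hull}. Suppose that it holds, and that the second fails for every choice of the $q_i$. If $S$ is finite, repeat its elements to get a sequence.

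For large $j$, the group $\Lambda_j\cong\mathbb Z^r$ generated by $t_1,\dots,t_j$ contains $t$, and $vv^\top$ is outside the rational span of the $v_iv_i^\top$, $i\le j$. So there is a quadratic form $Q$ on $\mathbb R^r$ with $Q(v_i)=0$ for $i\le j$ and $Q(v)=j$. Let $\vartheta$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put
\[
\Phi(z)=Q(z)\,\vartheta\big(N^{-1}\log(1+|z|^2)\big).
\]
Since $Q(v_i)=0$, every term of the second derivative of $\Phi$ in the direction $v_i$ contains a derivative of the cut-off. That second derivative is therefore $O(1/N)$, uniformly on $\mathbb R^r$. For $N$ large we get
\[
\|\square_{v_i}\Phi\|_\infty\le1/j\quad(i\le j),\qquad \square_v\Phi(0)=2j .
\]

Regard $\Phi$ as a finitely supported function on $\Lambda_j\subset\mathbb R$, and set
\[
\varphi_j(u)=\sum_{z\in\Lambda_j}\Phi(z)\,(1-|u-z|/\delta_j)_+ .
\]
The functions $\square_{t_i}\varphi_j$ and $\square_t\varphi_j$ have the same form, with coefficients $\square_{v_i}\Phi$ and $\square_v\Phi$. For $\delta_j$ small, the finitely many tents involved have disjoint supports. Then $\|M_{t_i}\varphi_j\|_\infty\le1/j$ for $i\le j$, and $\|M_t\varphi_j\|_\infty\ge2j$. Lemmas \ref{transfer} and \ref{direct} give an $F$ with $S\subset\mathcal S(F)$ for which $(\kappa_n^*(e^{-t}))$ is not tight.
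\end{proof}

\begin{thebibliography}{99}

\bibitem{bh} Balkema, A. A. and de Haan, L. (1978). Limit distributions for order statistics, I and II. Theory Probab. Appl., 23, 77--92 and 341--358.

\bibitem{bgt} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). Regular Variation. Cambridge University Press.

\bibitem{bds} B\'{\i}r\'o, A., Deshouillers, J.-M. and S\'os, V. T. (2001). Good approximation and characterization of subgroups of $\mathbb R/\mathbb Z$. Studia Sci. Math. Hungar., 38, 97--113.

\bibitem{cs} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat., 4, 254--270.

\bibitem{dh} Dekkers, A. L. M. and de Haan, L. (1989). On the estimation of the extreme-value index and large quantile estimation. Ann. Statist., 17, 1795--1832.

\bibitem{drees} Drees, H. (1995). Refined Pickands estimators of the extreme value index. Ann. Statist., 23, 2059--2080.

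\bibitem{fl} Fall, A. M. and Lo, G. S. (2011). On the Pickands stochastic process. arXiv:1111.4469.

\bibitem{alves} Fraga Alves, M. I. (1995). Estimation of the tail parameter in the domain of attraction of an extremal distribution. J. Statist. Plann. Inference, 45, 143--173.

\bibitem{ghrs} Geluk, J., de Haan, L., Resnick, S. and St\u{a}ric\u{a}, C. (1997). Second-order regular variation, convolution and the central limit theorem. Stochastic Process. Appl., 69, 139--159.

\bibitem{hf} de Haan, L. and Ferreira, A. (2006). Extreme Value Theory: An Introduction. Springer.

\bibitem{hs} de Haan, L. and Stadtm\"uller, U. (1996). Generalized regular variation of second order. J. Austral. Math. Soc. Ser. A, 61, 381--395.

\bibitem{lm} de Leeuw, K. and Mirkil, H. (1964). A priori estimates for differential operators in $L_\infty$ norm. Illinois J. Math., 8, 112--124.

\bibitem{lo} Lo, G. S. (2012). How many statistics are needed to characterize the univariate extremes. arXiv:1201.5962.

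\bibitem{mason} Mason, D. M. (1982). Laws of large numbers for sums of extreme values. Ann. Probab., 10, 754--764.

\bibitem{pickands} Pickands, J. (1975). Statistical inference using extreme order statistics. Ann. Statist., 3, 119--131.

\bibitem{segersbias} Segers, J. (2002). Abelian and Tauberian theorems on the bias of the Hill estimator. Scand. J. Statist., 29, 461--483.

\bibitem{segers} Segers, J. (2005). Generalized Pickands estimators for the extreme value index. J. Statist. Plann. Inference, 128, 381--396.

\bibitem{whitney} Whitney, H. (1959). On bounded functions with bounded $n$th differences. Proc. Amer. Math. Soc., 10, 480--481.

\bibitem{yun} Yun, S. (2002). On a generalized Pickands estimator of the extreme value index. J. Statist. Plann. Inference, 102, 389--409.

\end{thebibliography}

\end{document}
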